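# Time-uniform convergence of bounds and relaxations for sparse ODEs: the optimal size of the auxiliary system

Claude

*Autonomous unpublished manuscript*

**Abstract** Global dynamic optimization uses bounds and convex relaxations of parametric ODE solutions that are computed by an auxiliary system. Schaber, Scott and Barton showed that $4n$ auxiliary states give second-order relaxations for an ODE with $n$ states, with a prefactor that stays bounded in time under a diagonal-dominance condition. We ask how many states are needed when only stability is assumed. We consider ODEs with bounded first and second derivatives, coupled along a connected graph of bounded degree. Their variational equations are uniformly exponentially stable in the Euclidean norm, with a fixed overshoot $K\ge2$ and a large settling time $\ell\le n$. We construct an auxiliary ODE with periodic resets and $n\ell^{1+o(1)}$ states whose second-order prefactor is independent of the horizon and of $n$. Conversely, $\Omega(n\ell)$ states are needed by every method that reads the vector field pointwise in time, depends continuously on it, and remains valid for unstable problems. The optimal size is $\Theta(n\ell)$ on chains, $n\ell(\log\ell)^{d-1+o(1)}$ on large $d$-dimensional grids, and $n\ell\,e^{\Theta(\sqrt{\log\ell})}$ on the worst graphs. For methods with too few bits of state, bisection branch-and-bound can need a number of nodes exponential in the horizon. The hard problems are linear and time-varying.

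**Keywords** deterministic global optimization · dynamic optimization · convergence prefactor · wrapping effect · sparse networks

**Mathematics Subject Classification** 34A40 · 65G40 · 65L05 · 68Q17 · 90C26

## 1 Introduction

Branch-and-bound methods for dynamic optimization enclose the solution of a parametric ODE on each box of parameters that they visit. The number of boxes depends on the order at which the enclosures converge, and also on the prefactor [20]. For dynamic problems the prefactor is the main difficulty, because it can grow exponentially with the horizon even when the ODE is stable.

Schaber, Scott and Barton [16] analyzed this growth for Harrison's bounds [5] and for two relaxation methods, relaxation amplifying dynamics (RAD) [18] and relaxation preserving dynamics (RPD) [17]. Both relaxations converge at second order. The RPD prefactor remains bounded if a certain comparison matrix has negative logarithmic $\infty$-norm. This is a form of diagonal dominance, and it is much stronger than stability.

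A second family of methods propagates a dense $n\times n$ matrix. It includes ellipsoidal enclosures [13, 19] and the parametope embeddings of [4]. Houska, Villanueva and Chachuat [6] gave conditions under which set-valued integration is stable on infinite horizons near stable equilibria and periodic orbits. Kühn [9] reduced wrapping by storing more zonotope generators. Xie and Alanwar [21] recently studied when boxes and disks remain informative for long recurrences. These results concern particular set representations.

Large process models are sparse, and a quadratic number of auxiliary states destroys that advantage. This raises two questions. Can an auxiliary system of size linear in $n$ have a bounded prefactor for every sparse ODE with a given stability margin? If so, how many auxiliary states are needed per original state, over all possible methods?

This article answers both. The governing quantity is the settling time $\ell$ of the variational equation, measured in units of the inverse Lipschitz constant. About $\ell$ auxiliary states per original state are necessary and sufficient (Table 1.1).

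**Table 1.1** Least size of an auxiliary system with a time-uniform prefactor, up to constant factors, for fixed overshoot and large $\ell\le n$. Theorem 3.6 gives the precise statement.

| Coupling graph | Necessary | Sufficient |
|---|---|---|
| Any connected graph of bounded degree | $n\ell$ | $n\ell\,e^{C\sqrt{\log\ell}}$ |
| Chain or connected band of fixed width | $n\ell$ | $n\ell$ |
| Large $d$-dimensional grid | $n\ell(\log\ell/\log\log\ell)^{d-1}$ | $n\ell(\log\ell)^{d-1}$ |
| Product of a long path and a deep binary tree | $n\ell\,e^{c\sqrt{\log\ell}}$ | $n\ell\,e^{C\sqrt{\log\ell}}$ |

The weak dependence on geometry is not what one would first expect. A perturbation travels a distance of order $\ell$ before it decays. A shape matrix covering that range has about $n\ell^d$ entries on a grid, and exponentially many per row on a tree. Nevertheless the optimal exponent of $\ell$ is one on every graph of bounded degree.

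Several ingredients are borrowed. The relaxations have the $\alpha$BB form, applied to ODEs in [14]. Stability certificates that use a finite window of the past are familiar for switched systems [10]. The truncation estimate is of Lieb–Robinson type [11], and a similar balance of order against step length gives a factor $e^{O(\sqrt{\log})}$ in Hamiltonian simulation [2]. The lower bound uses dimension arguments from continuous communication complexity [1], a swap network as in [8], and Sauer's lemma in the manner of [3]. The contribution is the size law itself. Its lower bound rests on a well-conditioned family of sparse flows for which lost information forces enclosure volume to grow at a rate proportional to $n$.

Section 2 collects preliminaries, and Section 3 states the problem and the main theorem. Section 4 constructs the relaxations. Section 5 proves the lower bounds, and Section 6 treats branch-and-bound. Supporting proofs are in Appendix A.

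## 2 Preliminaries

### 2.1 Notation

An interval in $\mathbb R^n$ is a product of closed real intervals, and its width $w(\cdot)$ is the length of its longest side. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The norm $\|\cdot\|$ on states, with its induced matrix norm, is also Euclidean. Section 4 remains valid if it is the $\infty$-norm instead. Logarithms are natural.

Throughout, $G$ is a connected undirected graph on $\{1,\dots,n\}$, $n\ge2$, with degrees at most $\Delta$. Put $\Lambda=\Delta+1$. Let $\beta(k)$ be the largest number of vertices in a ball of radius $k$, so that $\beta(k)\le\Lambda^k$. A matrix has *pattern* $G$ if its nonzero off-diagonal entries lie on edges of $G$. The letters $c,C$ denote positive constants depending only on $\Delta$.

### 2.2 Combinatorial and topological tools

We use three classical results.

1. *Borsuk–Ulam* [12]. A continuous map $S^k\to\mathbb R^k$ takes equal values at some pair of antipodal points.
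2. *Sauer–Shelah* [15]. If $\mathcal B\subset\{\pm1\}^N$ has more than $\sum_{i<k}\binom Ni$ elements, then its projection onto some $k$ coordinates is all of $\{\pm1\}^k$.
3. *Sekanina–Karaganis* [7]. The vertices of a connected graph can be ordered so that consecutive vertices are at distance at most 3.

The following consequences are proved in §A.1.

**Lemma 2.1.** *If $F:[-1,1]^N\to\mathbb R^k$ is continuous and $k<N$, then $F(u)=F(-u)$ for some $u$ with $|u|^2\ge N-k$.*

**Lemma 2.2.** *Partition the positions of a $D\times D$ matrix into at most $2D$ numbered classes. Let $B^{\le s}$ be obtained from $B$ by setting all entries outside the first $s$ classes to zero. There are an integer $N\ge D^2/2$ and a continuous map $B:[-1,1]^N\to\mathbb R^{D\times D}$ such that, for all $u,u',i,j,s$,*
$$|B_{ij}(u)|\le D^{-1/2},\qquad \|B(u)^{\le s}\|\le1,\qquad \|B(u)-B(u')\|_F^2\ge\frac{|u-u'|^2}{64D}.$$

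## 3 Problem statement

Fix $n_p\ge1$, $P=[0,1]^{n_p}$ and $M\ge1$. Consider
$$\dot x(t,p)=f(t,x(t,p),p),\qquad x(0,p)=x_0(p),\qquad t\in[0,T].\tag{3.1}$$

**Definition 3.1 (Admissible problem).** Problem (3.1) is *admissible* if the following hold on $[0,T]\times\mathbb R^n\times P$.

1. The functions $f$, $x_0$ and their derivatives in $(x,p)$ up to order two are continuous.
2. The Jacobian $f_x$ has pattern $G$, and $\|f_x\|\le1$.
3. The derivatives $f_p$, $D^2_{(x,p)}f$, $Dx_0$ and $D^2x_0$ have norm at most $M$, where a pair $(\xi,\pi)$ has norm $\|\xi\|+|\pi|$.

The bound $\|f_x\|\le1$ fixes the unit of time. A *linear field* is an admissible $f$ of the form $A(t)x$.

**Definition 3.2 (Stability).** Let $K\ge2$ and $0<\delta\le\frac12$. An admissible problem is *$(K,\delta)$-stable* if, for every $p\in P$, the transition matrix of $f_x(t,x(t,p),p)$ satisfies
$$\|\Phi(t,s)\|\le Ke^{-\delta(t-s)},\qquad 0\le s\le t\le T.$$
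The *settling time* is $\ell=\delta^{-1}\log K$. Note that $\ell\ge2\log K>1$.

Let $\hat P\subset P$ be an interval and $p\in\hat P$. Let $Y(t)$ be the set of all convex combinations $\sum_i\lambda_ix(t,p^{(i)})$ with $p^{(i)}\in\hat P$ and $\sum_i\lambda_ip^{(i)}=p$. State bounds on $\hat P$ enclose $Y(t)$. By Jensen's inequality, so does the interval $[x^{cv}(t,p),x^{cc}(t,p)]$ for any convex and concave relaxations on $\hat P$.

**Definition 3.3 (Auxiliary method).** For each choice of $(T,\hat P,p,x_0)$, an *auxiliary method of size $m$* specifies an interval $X^C(\zeta)\subset\mathbb R^n$ for each $\zeta\in\mathbb R^m$, and a set $Z(f)$ of *solutions* $z:[0,T]\to\mathbb R^m$ for each admissible $f$. We require the following.

- **(A1) Validity.** If $z\in Z(f)$, then $Y(T)\subset X^C(z(T))$.
- **(A2) Locality in time.** Suppose that $f$ and $\tilde f$ agree near a time $s\in(0,T)$, and that $z\in Z(f)$ and $\tilde z\in Z(\tilde f)$ satisfy $z(s)=\tilde z(s)$. Then switching from $z$ to $\tilde z$ at time $s$ gives a solution for the field that switches from $f$ to $\tilde f$ at time $s$.
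- **(A3) Solvability.** A solution $z_f\in Z(f)$ is selected for each linear field.

The method is *continuous* if $u\mapsto z_{f_u}(t)$ is continuous for each $t$ whenever $f_u=A_u(t)x$, the parameter $u$ ranges over a cube, and $A_u(t)$ is jointly continuous. The method *uses $m$ bits* if, for each $t$, all solutions take values in one set of at most $2^m$ points.

**Remark 3.4.** Condition (A2) holds for any differential equation whose right-hand side at time $t$ uses $f$ only through $f(t,\cdot,\cdot)$. Mode switches, resets at prescribed times, and adjoint equations with separated boundary conditions are allowed. There is no restriction on the set representation or on the cost of evaluating the right-hand side.

RAD and RPD, each combined with Harrison's bounds, have size $4n$. When linear fields are written as $\sum_ja_{ij}(t)x_j$, RAD is continuous by continuous dependence for Lipschitz ODEs. The switching in RPD reflects $x^{cv}-x^L$ and $x^U-x^{cc}$ at zero. The reflection map is Lipschitz in the supremum norm, so the same Gronwall argument applies.

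Condition (A1) is required for unstable problems too. A method may be designed for given $K$ and $\delta$, but it may not take stability on trust.

**Definition 3.5 (Time-uniform convergence).** A method is *time-uniformly convergent* for $(G,K,\delta)$ if there are $\tau,w_0>0$ with the following property. For every $T$, every $(K,\delta)$-stable problem, every $\hat P$ with $w(\hat P)\le w_0$ and every $p\in\hat P$, solutions exist and all of them satisfy
$$w\big(X^C(z(T))\big)\le\tau\,w(\hat P)^2 .$$
Let $m^*=m^*(G,K,\delta)$ be the least size of a continuous method with this property.

**Theorem 3.6.** *There are $c,C,\delta_0>0$, depending only on $\Delta$, such that the following hold for all $K\ge2$, $\delta\le\delta_0$, $n_p\ge1$ and $M\ge1$.*

1. *For every connected $G$ with degrees at most $\Delta$,*
$$c\,n\min\{n,\ell\}\le m^*\le C\,n\min\{n,\ \ell\,e^{C\sqrt{\log(K\ell)}}\}.$$
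2. *If $\beta(k)\le\beta_0k$ for all $k\ge1$, then $m^*\le C\beta_0\,n\min\{n,\ell\}$.*
3. *If $G$ is a cubic grid of dimension $d\ge2$ with at least $\ell$ vertices per side, then*
$$c\,n\ell\Big(\frac{\log\ell}{\log\log\ell}\Big)^{d-1}\le m^*\le C\,n\ell\,(\log(K\ell))^{d-1}.$$
4. *If $G$ is the Cartesian product of a path with at least $\ell$ vertices and a complete binary tree of height at least $\sqrt{\log\ell}$, then $m^*\ge c\,n\ell\,e^{c\sqrt{\log\ell}}$.*

## 4 Relaxations with a time-uniform prefactor

The method of this section stores the recent transition matrix as a product of sparse factors. It uses these factors to verify stability during the integration.

### 4.1 Method for generating state relaxations

Choose a step $0<h\le\ell$ and an integer radius $k\ge1$. Put
$$N=\lceil3\ell/h\rceil\le4\ell/h,\qquad g=60K\ell e^{2h},\qquad \eta=\frac1{32K^2N}.$$
Let $\Pi_k$ set to zero every entry $(i,j)$ with $\operatorname{dist}_G(i,j)>k$. Let $\bar p$ and $\rho$ be the midpoint and Euclidean radius of $\hat P=[p^L,p^U]$.

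**Definition 4.1 (Windowed method).** Integrate (3.1) at $p$ and at $\bar p$, and put $A(t)=f_x(t,x(t,\bar p),\bar p)$. On each step $[jh,(j+1)h)$, integrate
$$\dot\Psi=\Pi_k(A\Psi),\qquad\Psi(jh)=I,$$
and call the terminal value $\Psi_j$. Keep the last $N$ terminal values and a scalar $\theta$, initially zero. At the end of step $j$, replace $\theta$ by the largest of

- its current value;
- $\|\Psi_j\cdots\Psi_{j-i+1}\|/(2K)$, for $1\le i\le\min\{N,j+1\}$;
- $2\|\Psi_j\cdots\Psi_{j-N+1}\|$, if $j+1\ge N$.

At time $T$, set $\alpha=9M^3g^3$ if $\theta\le1$ and $8M^2g^2\rho\le1$. Otherwise set $\alpha=9M^3e^{3T}$. The output is $X^C=[x^{cv},x^{cc}]$, where
$$x_i^{cv/cc}(p)=x_i(T,p)\mp\alpha\sum_{j}(p_j-p_j^L)(p_j^U-p_j).\tag{4.1}$$

With right-continuous states, this system satisfies (A2) and (A3) and is continuous. Its size is at most
$$(N+1)\,n\beta(k)+2n+1\le 8n\beta(k)\,\ell/h.\tag{4.2}$$

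**Assumption 4.2.** Either $k\ge n$, or $\sum_{r>k}(\Lambda h)^r/r!\le\eta$.

### 4.2 Convergence-order results

Let $\Phi$ be the transition matrix of $A$, and put $\Phi_j=\Phi((j+1)h,jh)$.

**Lemma 4.3.** *Under Assumption 4.2, $\|\Psi_j-\Phi_j\|\le\eta$.*

*Proof.* If $k\ge n$, nothing is truncated. Otherwise, expand both matrices by Picard iteration. The term of order $r$ in an entry of $\Phi_j$ is a sum over walks of $r$ steps from the column index to the row index, where a step follows an edge or stays in place. Each walk contributes at most $h^r/r!$ in absolute value.

The expansion of $\Psi_j$ retains exactly the walks that stay within distance $k$ of their start. Every omitted walk therefore has $r>k$. At most $\Lambda^r$ walks start at a given vertex, and at most $\Lambda^r$ end there. Hence all absolute row and column sums of $\Psi_j-\Phi_j$ are at most $\eta$. This bounds both the $\infty$-norm and the Euclidean operator norm. ∎

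**Proposition 4.4.** *Let Assumption 4.2 hold.*

1. *If the problem is $(K,\delta)$-stable, then $\theta\le1$ at time $T$.*
2. *For any admissible problem, $\theta\le1$ at time $T$ implies*
$$\|\Phi(t,0)\|+\int_0^t\|\Phi(t,s)\|\,ds\le g,\qquad 0\le t\le T.\tag{4.3}$$

*Proof.* Suppose that all products of at most $N$ consecutive matrices in a sequence have norm at most $2K$. Perturb each matrix by at most $\eta$. Expanding in the perturbations shows that each such product changes by at most
$$\sum_{r\ge1}\binom Nr(2K)^{r+1}\eta^r\le2K\big(e^{2K\eta N}-1\big)\le8K^2\eta N=\tfrac14.\tag{4.4}$$

For a stable problem, products of consecutive $\Phi_j$ have norm at most $K$. Those of length $N$ have norm at most $Ke^{-3\delta\ell}=K^{-2}\le\frac14$. Lemma 4.3 and (4.4) give Claim 1.

If $\theta\le1$, apply (4.4) starting from the $\Psi_j$. Products of at most $N$ consecutive $\Phi_j$ then have norm at most $3K$, and those of length $N$ have norm at most $\frac34$. An interval $[s,t]$ consists of $i\ge(t-s)/h-2$ complete steps and at most two partial steps. Thus
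$$\|\Phi(t,s)\|\le3Ke^{2h}(3/4)^{\lfloor i/N\rfloor}.$$
The left side of (4.3) is therefore at most $3Ke^{2h}(1+2h+4Nh)\le57K\ell e^{2h}$. ∎

**Theorem 4.5.** *Let Assumption 4.2 hold. For every admissible problem, (4.1) gives convex and concave relaxations of $x(T,\cdot)$ on $\hat P$. If the problem is $(K,\delta)$-stable and $w(\hat P)\le(4\sqrt{n_p}M^2g^2)^{-1}$, then, for every $T$,*
$$\sup_{p\in\hat P}w(X^C)\le\tfrac92\,n_pM^3g^3\,w(\hat P)^2 .$$

*Proof.* The number $\alpha$ does not depend on $p$. For validity it therefore suffices to show that $\|\partial_v^2x(T,p)\|\le2\alpha$ for all $p\in\hat P$ and $|v|=1$. Put $\xi=\partial_vx$, $\chi=\partial_v^2x$ and $E=f_x(t,x(t,p),p)-A(t)$. Then
$$\dot\xi=(A+E)\xi+f_pv,\qquad\dot\chi=(A+E)\chi+D^2f[(\xi,v),(\xi,v)].$$
Since $\|A+E\|\le1$, Gronwall's inequality gives $\|\xi\|\le2Me^T$ and $\|\chi\|\le18M^3e^{3T}$. This covers the second choice of $\alpha$.

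Now suppose that $\theta\le1$ and $8M^2g^2\rho\le1$. Let $\sigma(t)$ be the maximum of $\|\xi\|$ over times up to $t$, points of $\hat P$ and unit vectors $v$. Then $\|E\|\le M(\sigma+1)\rho$. Variation of constants and (4.3) give
$$\sigma\le gM+gM(\sigma+1)\rho\,\sigma .$$
Whenever $\sigma\le3Mg$, we have $gM(\sigma+1)\rho\le4M^2g^2\rho\le\frac12$, and hence $\sigma\le2Mg$. The function $\sigma$ is continuous and $\sigma(0)\le M$, so $\sigma\le2Mg$ on $[0,T]$. Variation of constants for $\chi$ now gives
$$\sup\|\chi\|\le gM(3Mg)^2+\tfrac12\sup\|\chi\|.$$
Thus $\|\chi\|\le18M^3g^3=2\alpha$.

Finally, $w(X^C)\le2\alpha\rho^2$ and $\rho\le\sqrt{n_p}\,w(\hat P)/2$. For a stable problem and a box of the stated width, Proposition 4.4 shows that the first choice of $\alpha$ is used. ∎

**Corollary 4.6.** *Let $R=256\Lambda K^2\ell$. For every integer $1\le k\le\log R$, there is a continuous, time-uniformly convergent method with*
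$$m\le16e\Lambda\,n\ell\,\frac{\beta(k)}{k}R^{1/k},\qquad\tau\le C\,n_pM^3(K\ell)^6.\tag{4.5}$$

*Proof.* Take $h=kR^{-1/k}/(2e\Lambda)$. Then $h\le\log R/(2e^2\Lambda)$. Since $\log R\le\log(256\Lambda)+2\ell\le5\Lambda\ell$, we have $h\le\ell$. Moreover $e\Lambda h/k=\frac12R^{-1/k}$, so
$$\sum_{r>k}\frac{(\Lambda h)^r}{r!}\le\Lambda h\sum_{r\ge k}\Big(\frac{e\Lambda h}{k}\Big)^r\le\frac{2\Lambda h}{R}=\frac{h}{128K^2\ell}\le\eta .$$
Assumption 4.2 holds, and (4.2) gives the size. Since $e^{2h}\le R^{1/14}$, we have $g\le C(K\ell)^2$. Theorem 4.5 gives the prefactor. ∎

**Remark 4.7.** Each product tested in Definition 4.1 has at most $\beta(kN)$ nonzero entries per row. In the $\infty$-norm, with $K,\delta,\Delta$ fixed, each reset and each right-hand-side evaluation therefore costs $O(n)$ operations beyond evaluating $f$ and $f_x$.

## 5 Lower bounds on the size of auxiliary systems

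The hard problems run in rounds. Each round applies a linear transformation and then undoes it. A small auxiliary state cannot record which transformation was applied, so the enclosure must also cover histories in which the two halves do not cancel. The main task is to fit as many independent degrees of freedom as possible into a round of length $O(\ell)$ while keeping the overshoot below $K$.

### 5.1 Method for generating hard problems

A *schedule* is a smooth matrix function of time that has pattern $G$, has norm at most $\frac12$, and vanishes near both ends of its time interval. It *realizes* its terminal transition matrix. Its *distortion* is the maximum of $\|\Theta(t)\|$ and $\|\Theta(t)^{-1}\|$ over the interval, where $\Theta(t)$ is its transition matrix from the initial time.

Fix a smooth function $0\le\psi\le2$ with compact support in $(0,1)$ and integral one. If $Q$ has pattern $G$ and $\|Q\|\le a$, then $\psi(t/4a)\,Q/4a$ is a schedule of duration $4a$ that realizes $e^Q$. We call it a *pulse of cost $a$*. A sequence of pulses of total cost $a$ has duration $4a$ and distortion at most $e^a$.

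**Lemma 5.1.**

1. *Given disjoint pairs of vertices, each at distance at most 3, there is a schedule of cost at most $C$ that exchanges the coordinates in each pair, up to sign, and fixes all others. Its transition matrices are orthogonal.*
2. *Let $\mathcal L,\mathcal R$ be disjoint vertex sets. Suppose that $\Gamma$ is supported on pairs in $\mathcal L\times\mathcal R$ at distance at most $r$, and that $|\Gamma_{ij}|\le(20r\beta(2r))^{-2r}$. Then $I+\Gamma$ is realized at cost at most $1/100$. The timing of the pulses does not depend on $\Gamma$, and their matrices depend continuously on $\Gamma$.*

*Proof.* See §A.2. ∎

The second part says that many weak long-range interactions together take only a bounded time. It is responsible for the geometric factors in Theorem 3.6.

**Definition 5.2 (Conveyor).** A *lane* is a sequence of $2V$ distinct vertices, called its *slots*, with consecutive vertices at distance at most 3. A *bundle* consists of $b$ disjoint lanes such that slot $s$ of any lane is within distance $r$ of slot $s+1$ of any lane. A *$(b,V,r)$-conveyor* is a family of disjoint bundles covering $n_0\ge2^{-\Delta}n$ vertices, such that $D=bV$ satisfies
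$$r=3\qquad\text{or}\qquad D\ge(20r\beta(2r))^{4r}.\tag{5.1}$$

**Proposition 5.3.** *There are $c_1,C_1>0$, depending only on $\Delta$, with the following property. If $G$ has a $(b,V,r)$-conveyor, then there are $\nu\ge n_0D/4$ and a continuous family of schedules, indexed by $u\in[-1,1]^\nu$, such that:*

1. *they have a common duration $t_*$, with $2t_*\le C_1(V+\log K)$;*
2. *their distortion is at most $\sqrt K$;*
3. *the realized matrices $H(u)$ have determinant one, and*
$$\log\det\frac{H(u)+H(u')}2\ge c_1\frac{\log K}{D}\,|u-u'|^2.\tag{5.2}$$

*Proof.* **Routing.** Let $\mathcal L$ consist of the vertices in slots $1,\dots,V$, and $\mathcal R$ of those in slots $V+1,\dots,2V$. In each bundle, *left group $i$* consists of the $b$ coordinates initially in slot $V+1-i$. *Right group $j$* consists of those initially in slot $V+j$.

At stage $s=1,\dots,2V-1$, exchange left group $i$ with right group $j$, lane by lane, whenever $i+j-1=s$. Just before this exchange, these groups have passed $j-1$ and $i-1$ other groups, respectively. They therefore occupy the adjacent slots $V-i+j$ and $V-i+j+1$, and Lemma 5.1(1) applies. Let $O_s$ be the signed permutation accumulated after stage $s$, with $O_0=I$.

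Each of the $D^2$ left–right pairs in a bundle is assigned to the stage at which its groups meet. Apply Lemma 2.2 to this partition, with independent parameters for each of the $n_0/(2D)$ bundles. We obtain $\nu\ge n_0D/4$ and an $n\times n$ matrix $B=B(u)$, supported on $\mathcal L\times\mathcal R$, that satisfies the three inequalities of that lemma. The product of any two matrices supported on $\mathcal L\times\mathcal R$ is zero.

**A shear.** Put $\varepsilon=(60\Lambda^6)^{-6}$. Immediately before the exchanges of stage $s$, apply
$$I+\varepsilon\,O_{s-1}\big(B^{\le s}-B^{\le s-1}\big)O_{s-1}^{\mathsf T}.$$
The perturbation joins current positions of left coordinates to current positions of right coordinates within distance $r$. Its entries are at most $\varepsilon D^{-1/2}$ in absolute value. By (5.1), Lemma 5.1(2) applies.

After stage $s$, the transition matrix is $O_s(I+\varepsilon B^{\le s})$. After the last stage, undo all exchanges. This realizes $I+\varepsilon B$ at cost at most $CV$, with distortion at most $e^{1/100}(1+\varepsilon)\le1.1$.

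**Amplification.** Let $\mu=(K/2)^{1/4}\ge1$ and $\lambda=\varepsilon\mu$. Let $S$ be diagonal, with entries $\mu$ on $\mathcal L$ and 1 elsewhere. Two diagonal pulses of cost $\log\mu$, omitted if $\mu=1$, turn the shear into
$$S(I+\varepsilon B)S^{-1}=I+\lambda B,$$
with distortion at most $1.1\mu$. Exchanging the roles of $\mathcal L$ and $\mathcal R$ realizes $I+\lambda B^{\mathsf T}$ in the same way. Concatenation realizes
$$H(u)=(I+\lambda B)(I+\lambda B^{\mathsf T}).$$
The cost is at most $C(V+\log K)$, and the distortion is at most $(1.1\mu)^2\le\sqrt K$. Both factors are unipotent, so $\det H(u)=1$.

**The determinant.** Regard $B$ and $B'=B(u')$ as $\mathcal L\times\mathcal R$ blocks. Put $\bar B=(B+B')/2$ and $W=(B-B')/2$. On $\mathcal L\cup\mathcal R$,
$$\frac{H(u)+H(u')}2=\begin{pmatrix}I+\lambda^2(\bar B\bar B^{\mathsf T}+WW^{\mathsf T})&\lambda\bar B\\ \lambda\bar B^{\mathsf T}&I\end{pmatrix},$$
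and on the remaining coordinates the average is the identity. By the Schur complement formula, its determinant is $\det(I+\lambda^2WW^{\mathsf T})$. Since $\|W\|\le1$, concavity of the logarithm gives
$$\log\det(I+\lambda^2WW^{\mathsf T})\ge\log(1+\lambda^2)\,\|W\|_F^2 .$$
Here $\|W\|_F^2\ge|u-u'|^2/(256D)$. Also $(1+\mu^2)^4\ge16\mu^4\ge K$, so
$$\log(1+\lambda^2)\ge\varepsilon^2\log(1+\mu^2)\ge\tfrac14\varepsilon^2\log K.$$
This proves (5.2) with $c_1=\varepsilon^2/1024$. ∎

Given $T$, put $J=\lfloor T/(2t_*)\rfloor$. For $\mathbf u=(u_1,\dots,u_J)\in[-1,1]^{\nu J}$, define $A_{\mathbf u}$ as follows. The first half of round $j$ is the schedule $A(t)$ for $u_j$. The second half is its reversal $-A(t_*-t)$. After the last round, $A_{\mathbf u}=0$. Set
$$f_{\mathbf u}(t,x)=(A_{\mathbf u}(t)-\delta I)x.\tag{5.3}$$
This field is admissible, and it equals $-\delta x$ near every multiple of $t_*$. The reversal retraces the transition matrices of the first half, so each round realizes the identity. Thus $\Phi(t,s)=e^{-\delta(t-s)}\Theta(t)\Theta(s)^{-1}$ with $\|\Theta^{\pm1}\|\le\sqrt K$. Every field (5.3) is therefore $(K,\delta)$-stable.

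### 5.2 Growth results

Put $c_2=2^{-\Delta}c_1/20$ and $c_3=\min\{\frac12,c_2/(4C_1)\}$. Write $z_{\mathbf u}$ for the selected solution for $f_{\mathbf u}$. Call $v$ an *alternative for round $j$ of $\mathbf u$* if some $\mathbf v$ with $v_j=v$ satisfies $z_{\mathbf v}=z_{\mathbf u}$ at both the start and the midpoint of round $j$.

**Lemma 5.4.** *Let $G$ have a conveyor with $V\le c_3\ell$, and let $\delta\le c_3$. Suppose that $u'_j$ is an alternative for round $j$ of $\mathbf u$ for each $j$, and that $\sum_j|u_j-u_j'|^2\ge\nu J/5$. Then*
$$w\big(X^C(z_{\mathbf u}(T))\big)\ge K^{-c_2}\,\big(\operatorname{vol}Y(0)\big)^{1/n}\,e^{\delta T}.\tag{5.4}$$

*Proof.* Write $X=X^C(z_{\mathbf u}(T))$. Choose any subset of the rounds, and replace the first half of each chosen round by that of its alternative. Apply (A2) at the ends of the replaced pieces. The resulting admissible field has a solution with terminal value $z_{\mathbf u}(T)$.

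For a linear field, $Y(T)=\Phi(T,0)Y(0)$. Hence (A1) gives
$$e^{-\delta T}\,H(u_J)^{-1}H(v_J)\cdots H(u_1)^{-1}H(v_1)\,y\in X$$
for all $y\in Y(0)$ and all choices $v_j\in\{u_j,u_j'\}$. Average over the $2^J$ choices. Since $X$ is convex, it contains the image of $Y(0)$ under the same product with each $H(v_j)$ replaced by $\frac12(H(u_j)+H(u_j'))$.

Take volumes and use (5.2), together with $\nu\ge2^{-\Delta}nD/4$. This gives
$$w(X)^n\ge\operatorname{vol}X\ge\exp\big(c_2nJ\log K-n\delta T\big)\operatorname{vol}Y(0).$$
Since $\log K=\delta\ell\le c_3\ell$, we have $2t_*\le2C_1c_3\ell\le c_2\ell/2$. Therefore $c_2J\log K\ge2\delta T-c_2\log K$, which proves (5.4). ∎

**Theorem 5.5.** *Let $G$ have a $(b,V,r)$-conveyor with $V\le c_3\ell$, and let $\delta\le c_3$. Let $x_0(p)=\kappa(p_1^2,p_1^3,\dots,p_1^{n+1})$, with $\kappa>0$ small enough for admissibility. Fix $\hat P$ and $p\in\hat P$ with $p_1^L<p_1<p_1^U$. There is $c_0>0$, independent of $T$, such that every continuous method of size*
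$$m\le n_0bV/16$$
*returns, for every $T$, an enclosure of width at least $c_0e^{\delta T}$ on some $(K,\delta)$-stable linear field. In particular, $m^*>2^{-\Delta}nbV/16$.*

*Proof.* The curve $(s,s^2,\dots,s^{n+1})$, $s\in[p_1^L,p_1^U]$, lies in no hyperplane, so its convex hull has nonempty interior. The section of the hull at the interior value $s=p_1$ then has positive $n$-dimensional volume. Thus $\operatorname{vol}Y(0)>0$.

If $J=0$, Lemma 5.4 applies directly. Otherwise, let $F(\mathbf u)\in\mathbb R^{2mJ}$ list the values of $z_{\mathbf u}$ at the start and midpoint of every round. This map is continuous, and $2mJ\le\nu J/2$. Lemma 2.1 gives $\mathbf u$ with $F(\mathbf u)=F(-\mathbf u)$ and $|\mathbf u|^2\ge\nu J/2$. The vectors $u_j'=-u_j$ are alternatives, and $\sum_j|u_j-u_j'|^2\ge2\nu J$. Apply Lemma 5.4. ∎

### 5.3 Proof of Theorem 3.6

*Upper bounds.* Taking $k=n$ and $h=\ell$ in Theorem 4.5 and (4.2) gives $m^*\le8n^2$. Next, note that $\log R\le C\log(K\ell)$. The choice $k=\lfloor\sqrt{\log R}\rfloor$ in (4.5), with $\beta(k)\le\Lambda^k$, completes the upper bound in Claim 1. The choice $k=\lfloor\log R\rfloor$ gives $R^{1/k}\le e^2$. This proves Claim 2. It also proves the upper bound in Claim 3, because a grid has $\beta(k)\le(3k)^d$ and $d\le\Delta$.

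*Lower bounds.* Take $\delta_0\le c_3$ small, so that $\ell\ge\delta_0^{-1}\log2$ is as large as needed below. By Theorem 5.5, it suffices to exhibit conveyors.

For Claim 1, take $b=1$, $r=3$ and $V=\min\{\lfloor c_3\ell\rfloor,\lfloor n/2\rfloor\}$. Cut the Sekanina–Karaganis ordering into $\lfloor n/(2V)\rfloor$ lanes. They cover at least half of the vertices.

For Claim 3, take $V=\lfloor c_3\ell\rfloor$ and pack the grid with boxes of size $2V\times a\times\dots\times a$. For $a\le\ell$, they cover at least $2^{-d}n$ vertices. Each box is a bundle with $b=a^{d-1}$ and $r=da$. The logarithm of the right side of (5.1) is at most $Ca\log(2a)$. Thus (5.1) holds for $a=\lfloor c\log\ell/\log\log\ell\rfloor$.

For Claim 4, take the same $V$. Use the subtrees of height $a$ at the bottom of the tree. Their products with disjoint segments of $2V$ path vertices cover at least a quarter of $G$. Each product is a bundle with $b\ge2^a$ and $r=2a+1$. Since $\beta(2r)\le6^{2r}$, the logarithm of the right side of (5.1) is at most $Ca^2$. Thus (5.1) holds for $a=\lfloor c\sqrt{\log\ell}\rfloor$. ∎

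## 6 Consequences for branch-and-bound and discussion

### 6.1 Methods with finitely many bits

Theorem 5.5 assumes continuity, and its hard field may depend on the box. When size is counted in bits, neither restriction is needed. Let $n_p=n$ and $x_{0,i}(p)=p_i^2/2$, and consider
$$\min_{p\in[0,1]^n}\ |p|^2-|x(T,p)|^2.\tag{6.1}$$
For a $(2,\delta)$-stable linear field, $|x(T,p)|\le e^{-\delta T}|p|$. Thus $p=0$ is the unique minimizer and the optimal value is zero.

We consider algorithms that bisect boxes along arbitrarily chosen coordinates, use no domain reduction, and have absolute tolerance at most one. We assume that the lower bound on a box with midpoint $\bar p$ does not exceed
$$\inf\{|\bar p|^2-|y|^2: y\in X^C\},\tag{6.2}$$
where $X^C$ is the method's enclosure at $\bar p$. This holds for any valid lower bound that uses the dynamics only through these enclosures.

**Theorem 6.1.** *There are $c,\delta_0>0$, depending only on $\Delta$, with the following property. Let $\delta\le\delta_0$, and let a method use $m$ bits, where $1\le m\le c\,n\min\{n,1/\delta\}$. For every sufficiently large $T$, there is a $(2,\delta)$-stable linear field with pattern $G$ on which every such algorithm creates at least $2^{n\delta T/4}$ nodes for (6.1).*

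*Proof.* Use the conveyor from the proof of Claim 1, with $K=2$. Then $\nu\ge nV/8$, and a small $c$ ensures that $m\le\nu/100$. In particular $\nu\ge100$. Choose $u_1,\dots,u_J$ independently and uniformly from $\{\pm1\}^\nu$.

Fix a box, evaluated at its midpoint, and a round $j$. For each of the at most $2^{2m}$ pairs of states at the start and midpoint of that round, form a *class*. It consists of the blocks $v_j$ of all sign vectors $\mathbf v$ that produce this pair. Call $v$ *bad* if it belongs to a class contained in the Hamming ball of radius $\nu/10$ about $v$.

Such a ball has at most $2^{0.47\nu}$ points, so at most $2^{2m+0.47\nu}\le2^{\nu/2}$ vectors are bad. These sets do not depend on the random choice. The probability that $u_j$ is bad in at least half of the rounds is therefore at most $2^J2^{-\nu J/4}\le2^{-\nu J/5}$.

If $u_j$ is not bad, it has an alternative with $|u_j-u_j'|^2\ge4\nu/10$. In the other rounds take $u_j'=u_j$. So (5.4) holds for this box except with probability $2^{-\nu J/5}$.

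Put $q=\lfloor n\delta T/4\rfloor$. At most $(q+1)^n2^q$ boxes can be reached by at most $q$ bisections. Since $2t_*\le2C_1V$, we have $\nu J/5\ge nT/(80C_1)-\nu$. For $\delta\le1/(40C_1)$ and large $T$, a union bound gives one $\mathbf u$ for which (5.4) holds on all of these boxes.

At the midpoint of a box with side lengths $w_i$, the set $Y(0)$ is an interval with side lengths $w_i^2/8$. Hence $(\operatorname{vol}Y(0))^{1/n}\ge2^{-2q/n}/8\ge e^{-\delta T/2}/8$. By (5.4), each of these enclosures has width at least $2^{-c_2}e^{\delta T/2}/8$. For large $T$, (6.2) is then below $-1$. No node of depth at most $q$ is fathomed, so the tree has at least $2^{q+1}$ nodes. ∎

In contrast, the relaxations of Theorem 4.5, evaluated exactly, are within $\tau w(\hat P)^2$ of $x(T,p)$ for every $T$. The box width needed to meet a given tolerance in (6.1) is then independent of the horizon.

### 6.2 Scope of the results

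For fixed $K$, a method with $O(n)$ states can be time-uniformly convergent down to some margin independent of $n$. On large networks, Theorem 3.6 shows that it must fail at some smaller margin, also independent of $n$. No improvement of the right-hand side of a continuous $4n$-state system can change this.

The lower bounds are worst-case statements about time-varying fields with two-way coupling. They do not cover methods that consult $f$ at other times without carrying that information in their state, such as a Lyapunov function computed offline for a known autonomous model. The construction uses a known global derivative bound $M$. Its constants have not been optimized, and it has not been tested numerically.

## 7 Conclusion

Diagonal dominance is not needed for an auxiliary system of linear size to give second-order relaxations with a time-uniform prefactor. For smooth ODEs on networks of bounded degree, a fixed stability margin is enough. For fixed overshoot, the optimal size among continuous methods that are local in time is $n\min\{n,\ell^{1+o(1)}\}$, up to constants. The geometry of the network affects only the subpolynomial factor. That factor is constant on chains and unbounded on grids of dimension at least two. A gap of $(\log\log\ell)^{d-1}$ between the two bounds for grids remains open.

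## A Supporting lemmas and proofs

### A.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Identify $y\in S^k$ with a nonzero polynomial of degree at most $k$. At most $k$ of the values $y(1),\dots,y(N)$ vanish. The $(k+1)$st smallest of their absolute values is continuous and positive on $S^k$, so it is at least some $\gamma>0$. Let $u_i(y)$ be $y(i)/\gamma$ clipped to $[-1,1]$. The map $u$ is continuous and odd, and at least $N-k$ coordinates of $u(y)$ equal $\pm1$. Apply the Borsuk–Ulam theorem to $F\circ u$. ∎

*Proof of Lemma 2.2.* Let $\Sigma$ be a uniformly random sign matrix. For unit vectors $a,b$, Hoeffding's inequality gives
$$\Pr\big(a^{\mathsf T}\Sigma^{\le s}b>4\sqrt D\big)\le e^{-8D}.$$
The unit sphere has a $\frac14$-net with at most $9^D$ points, and $\|\Sigma^{\le s}\|$ is at most twice the maximum of the bilinear form on this net. So $\|\Sigma^{\le s}\|\le8\sqrt D$ for all $s$, except with probability at most $2D\cdot81^De^{-8D}<\frac12$.

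More than $2^{D^2-1}$ sign matrices therefore satisfy these bounds. By the Sauer–Shelah lemma, there is a set $\mathcal E$ of $N\ge D^2/2$ positions on which every sign pattern $\sigma$ extends to such a matrix $\Sigma_\sigma$. Define
$$B(u)=\frac1{8\sqrt D}\sum_{\sigma\in\{\pm1\}^{\mathcal E}}\Big(\prod_{e\in\mathcal E}\frac{1+\sigma_eu_e}2\Big)\Sigma_\sigma .$$
This is a convex combination of the matrices $\Sigma_\sigma/(8\sqrt D)$, which gives the first two inequalities. Its entry at $e\in\mathcal E$ is $u_e/(8\sqrt D)$, which gives the third. ∎

### A.2 Proof of Lemma 5.1

*Part 1.* A rotation through $\pi/2$ in the coordinate plane of an edge is a pulse of cost $\pi/2$. Join each pair by a shortest path. Conjugate the rotation on its last edge by the rotations along the preceding edges. The result is a quarter turn in the plane of the two endpoints, obtained with at most five pulses.

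Each path meets at most $\beta(6)$ of the paths, counting itself. Greedy coloring divides the paths into at most $\Lambda^6$ classes of vertex-disjoint paths. Process the classes in turn, and the paths within a class simultaneously.

*Part 2.* Let $E_{ij}$ denote a matrix unit, and put $a=(20r\beta(2r))^{-2}$. Since $\mathcal L\cap\mathcal R=\emptyset$, we have $I+\Gamma=\prod(I+\Gamma_{ij}E_{ij})$ in any order. For distinct $i,k,j$,
$$(I+sE_{ik})(I+tE_{kj})(I-sE_{ik})(I-tE_{kj})=I+stE_{ij}.\tag{A.1}$$

For every pair $(i,j)\in\mathcal L\times\mathcal R$ at distance $r'\le r$, fix a shortest path. Assign amplitude $\Gamma_{ij}/a^{r'-1}$ to its first edge and amplitude $a$ to the others. All amplitudes are at most $a$ in absolute value, and their product is $\Gamma_{ij}$. Bisect the path recursively and apply (A.1). This writes $I+\Gamma_{ij}E_{ij}$ as a product of at most $4^{\lceil\log_2r\rceil}\le4r^2$ shears along edges. Each is a pulse of cost $a$.

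Two paths can meet only if their starting points are within distance $2r$. Each path therefore meets at most $\beta(2r)\beta(r)\le\beta(2r)^2$ paths, counting itself. Color and process them as in Part 1. The total cost is at most $4r^2\beta(2r)^2a=1/100$. Only the first amplitude of each path depends on $\Gamma$, and it does so linearly. ∎
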